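# Sharp growth conditions for parametric bootstrap simultaneous confidence intervals under doubly Type-II censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parametric bootstrap simultaneous confidence intervals (SCIs) for all pairwise mean differences of $k$ two-parameter exponential populations are studied under doubly Type-II censoring. Finite-sample bounds on the coverage probability are proved. They depend only on $k$ and on the least number $m$ of observed spacings in a sample. Uniformly over parameters, sample sizes and censoring patterns, the coverage tends to the nominal level if and only if $\log k=o(m^{3/5})$. It is asymptotically at least the nominal level if and only if $\log k=o(m)$.

## 1. Introduction

The two-parameter exponential law is a basic model for lifetimes with a guarantee period. Consider $k\ge2$ populations $\mathrm{Exp}(\mu_i,\sigma_i)$ with densities
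$$f_i(x)=\sigma_i^{-1}e^{-(x-\mu_i)/\sigma_i},\qquad x>\mu_i,$$
where $\mu_i\in\mathbb R$ and $\sigma_i>0$. The means are $\theta_i=\mu_i+\sigma_i$, and we seek SCIs for all differences $\theta_i-\theta_l$.

Li, Song and Shi [1] constructed parametric bootstrap SCIs from complete samples and proved that their coverage is asymptotically correct. Patra and Patra [2] extended the method to doubly Type-II censored samples. Their main result, Theorem 1 of [2], states that the coverage tends to $1-\alpha$ when $k$, the parameters and the censoring proportions are fixed and the sample sizes grow proportionally. It gives no rate.

Bootstrap methods for $p$ statistics based on $n$ observations have also been studied with $p$ growing. Chernozhukov, Chetverikov and Kato [3] treated maxima of sums, and the bounds of [4] allow $\log p=o(n^{1/5})$. Fan, Hall and Yao [5] showed that bootstrap calibration of many $t$ tests allows $\log p=o(n^{1/2})$. Deng [6] obtained one-sided coverage bounds by inflating the critical value. Koike [7], Das [8] and Jirak and Peer [9] developed higher-order expansions. Wu, Guo and Zhou [10] proved relative error bounds that include maxima of Welch statistics. These papers concern nonparametric models and other calibration methods. They do not cover the intervals of [1, 2], for which we know of no result with growing $k$.

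From the $i$-th population we take a sample of size $n_i$ and observe the order statistics $X_{i(r_i)}\le\dots\le X_{i(s_i)}$, where $1\le r_i<s_i\le n_i$. The samples are independent. Put
$$m_i=s_i-r_i,\qquad V_i=\sum_{j=r_i+1}^{s_i}(n_i-j+1)(X_{i(j)}-X_{i(j-1)}).$$
The pair $(X_{i(r_i)},V_i)$ is sufficient. Throughout, $m$ is a positive integer with $m\le\min_i m_i$. Nothing else is assumed about the design or the parameters.

We determine how many populations the intervals of [2] can handle. Their coverage error tends to zero when $\log k=o(m^{3/5})$. Without any inflation of the critical value, their undercoverage tends to zero when $\log k=o(m)$. Neither condition can be weakened.

Section 2 describes the intervals and proves the two coverage bounds. Section 3 proves that both growth conditions are sharp. Auxiliary results are in the Appendix. The letter $C$ denotes positive absolute constants whose values may change.

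## 2. Parametric bootstrap SCIs for a growing number of populations

### 2.1 The intervals and their standardized form

Define
$$a_i=\sum_{j=n_i-r_i+1}^{n_i}\frac1j,\qquad d_i^2=\sum_{j=n_i-r_i+1}^{n_i}\frac1{j^2}+\frac{(1-a_i)^2}{m_i},\qquad \hat\sigma_i=\frac{V_i}{m_i}.$$
The unbiased estimators of $\theta_i$ and $\mathrm{Var}(\delta_i-\delta_l)$ used in [2] are
$$\delta_i=X_{i(r_i)}+(1-a_i)\hat\sigma_i,\qquad A_{il}=\frac{m_id_i^2\hat\sigma_i^2}{m_i+1}+\frac{m_ld_l^2\hat\sigma_l^2}{m_l+1}.$$
Let
$$T_n=\max_{i\ne l}\frac{|\delta_i-\delta_l-(\theta_i-\theta_l)|}{\sqrt{A_{il}}}.$$

**Computational procedure.**

(i) Compute $\hat\sigma_i$, $\delta_i$ and $A_{il}$ from the data.

(ii) Draw samples with the same design from $\mathrm{Exp}(0,\hat\sigma_i)$. Compute $T_n$ from them, with $\hat\sigma_i$ in place of $\theta_i$. Let $\hat F$ be the conditional distribution function of the result.

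(iii) With $\hat q=\hat F^{-1}(1-\alpha)$, report the intervals $\delta_i-\delta_l\pm\hat q\sqrt{A_{il}}$.

In [2] the bootstrap scale is written as the observed value of $V_i$, while the proof there treats it as consistent for $\sigma_i$. We therefore read it as $V_i/m_i$. The two readings give the same intervals when the $m_i$ are equal, as they are in Section 3.

The coverage probability is $\mathrm{CP}=\mathbb P(T_n\le\hat q)$. Let $F$ be the distribution function of $T_n$, which is continuous. For every nonrandom $q$,
$$F(q)-\mathbb P\{\hat F(q)\ge1-\alpha\}\le\mathrm{CP}\le F(q)+\mathbb P\{\hat F(q)<1-\alpha\}.\tag{1}$$

By Rényi's representation of exponential order statistics, there are independent standard exponential variables $E_{ij}$ such that
$$G_i:=\frac{\hat\sigma_i}{\sigma_i}=\frac1{m_i}\sum_{j\le m_i}E_{ij},\qquad \xi_i:=\frac{\delta_i-\theta_i}{\sigma_id_i}=\sum_{j\le n_i}c_{ij}(E_{ij}-1).$$
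Here $c_{ij}=\kappa_i:=(1-a_i)/(m_id_i)$ for $j\le m_i$, $c_{ij}=1/(jd_i)$ for $j>n_i-r_i$, and $c_{ij}=0$ otherwise. Thus $\sum_jc_{ij}^2=1$.

For $\lambda\in\mathbb R^k$ put
$$H_i=G_i\sqrt{\frac{m_i}{m_i+1}},\qquad t_i=\frac{\xi_i}{H_i},\qquad y_i=\lambda_i+\log H_i,\qquad w_{il}=\frac{e^{y_i}}{\sqrt{e^{2y_i}+e^{2y_l}}}.$$
For an ordered pair $e=(i,l)$ with $i\ne l$, put
$$T_e=w_{il}t_i-w_{li}t_l,\qquad R_e=w_{li}t_i+w_{il}t_l,\qquad U_e=w_{il}w_{li}R_e.$$
Writing $\partial_j=\partial/\partial\lambda_j$, we have
$$T_e^2+R_e^2=t_i^2+t_l^2,\qquad \partial_iT_e=-\partial_lT_e=U_e,\qquad |\partial_j^2T_e|\le|t_i|+|t_l|.\tag{2}$$

Let $T=T(\lambda)=\max_eT_e$ have distribution function $F_\lambda$. Then $F=F_{\lambda^0}$ and $\hat F=F_{\hat\lambda}$, where
$$\lambda_i^0=\log(\sigma_id_i),\qquad \hat\lambda_i=\lambda_i^0+\log G_i.$$

As in [3], we smooth the maximum. For $\beta=m^6$, $q\in\mathbb R$ and $1\le b\le m^2$, define
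$$M=\frac1\beta\log\sum_ee^{\beta T_e},\qquad \chi(s)=\frac1{1+e^{-b(s-q)}},\qquad \Psi(\lambda)=\mathbb E\chi(M).$$
Finally, put
$$L=\log(km),\qquad x=\sqrt L,\qquad \varepsilon=x/\sqrt m,\qquad u^2=\log m+x^2\varepsilon.$$

### 2.2 A two-sided bound for the coverage probability

**Theorem 1.** *For every $k\ge2$, every design, all parameter values and every $\alpha\in(0,1)$,*
$$|\mathrm{CP}-(1-\alpha)|\le C\rho\sqrt{\log(e+1/\rho)},\qquad\text{where}\quad \rho^2=\frac{L\log m}{m}+\frac{L^{5/2}}{m^{3/2}}.$$
*In particular, $\mathrm{CP}\to1-\alpha$ uniformly if $m\to\infty$ and $\log k=o(m^{3/5})$.*

**Proof.** Note that $\rho=u\varepsilon$. If $\varepsilon$ exceeds the absolute constant $\varepsilon_0$ of the Appendix, the bound is trivial. Otherwise take $b=\sqrt m/u$, so that $x/b=\rho$. Lemma 4 gives, for all $\lambda$,
$$|\Psi(\lambda)-1+F_\lambda(q)|\le C\rho,\qquad \sum_j|\partial_j\Psi|\le Cux,\qquad \sum_j|\partial_j^2\Psi|\le C(bu^2x+x^2).$$
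By Lemma 6(i),
$$|\mathbb E\Psi(\hat\lambda)-\Psi(\lambda^0)|\le C(bu^2x+x^2+ux)/m\le C\rho.$$
Apply Lemma 6(ii) with $\Lambda\le Cux$ and $s^2=\log(e+1/\rho)$. For $\Delta=C\rho\sqrt{\log(e+1/\rho)}$ and each $q$, it gives
$$\mathbb P\{|\hat F(q)-F(q)|\ge\Delta\}\le C\rho.$$

Now use the left inequality of (1) with $F(q)=1-\alpha-\Delta$, and the right inequality with $F(q)=1-\alpha+\Delta$. If either level lies outside $(0,1)$, the corresponding bound is automatic. We obtain $|\mathrm{CP}-(1-\alpha)|\le\Delta+C\rho$. ∎

### 2.3 A lower bound for the coverage probability

The largest terms in $\partial_j^2\Psi$ turn out to be nonnegative. They make the intervals conservative, so a lower bound on the coverage holds in a much wider range.

**Theorem 2.** *For every $k\ge2$, every design, all parameter values and every $\alpha\in(0,1)$,*
$$\mathrm{CP}\ge1-\alpha-C\left\{\frac{\log k}{m}+\frac{(\log m)^{3/2}}{\sqrt m}\right\}.$$

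**Proof.** We may again assume $\varepsilon\le\varepsilon_0$. Let $C_1$ be the constant of Lemma 3. If $k<m^{C_1}$, then $m^{-1/2}\le\rho\le C\log m/\sqrt m$, and Theorem 1 gives the result.

Suppose $k\ge m^{C_1}$, and take $b=m^2$. By Lemmas 4, 5 and 6(i),
$$\mathbb E\Psi(\hat\lambda)\ge\Psi(\lambda^0)-Cx^2/m.$$
Lemmas 4 and 5 also give
$$|\nabla\Psi|^2\le\max_j|\partial_j\Psi|\sum_j|\partial_j\Psi|\le m^{-8}.$$
Hence Lemma 6(ii), with $s^2=\log m$, shows that $|\Psi(\hat\lambda)-\mathbb E\Psi(\hat\lambda)|\le C/m$ with probability at least $1-3/m$. The smoothing error in Lemma 4 is at most $Cx/m^2$. Therefore
$$\mathbb P\{\hat F(q)\ge F(q)+CL/m\}\le3/m.$$
Use (1) with $F(q)=1-\alpha-CL/m$; if this number is not positive there is nothing to prove. Since $L\le2\log k$, the result follows. ∎

## 3. Sharpness of the growth conditions

In this section $\alpha\in(0,1)$ and $c>0$ are fixed, and $m\to\infty$. Implied constants may depend on $c$.

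### 3.1 Overcoverage when $\log k$ is of order $m^{3/5}$

**Theorem 3.** *Let all samples be uncensored and of size $n=m+1$. There are $k=k_m$ with $\log k\sim cm^{3/5}$, and scale parameters depending on $m$, such that*
$$\liminf_{m\to\infty}\mathrm{CP}\ge(1-\alpha)^{\exp(-c^{5/2}/2)}>1-\alpha.$$

**Proof.** Put
$$\tau^2=\tfrac{25}8cm^{3/5},\qquad \Theta=\tau^2/\sqrt m,\qquad v^2=\tau\Theta/4.$$
Then $1\ll\Theta\ll v\ll\tau$ and $\tau^3/m\to0$. Put also
$$\tau_1=\tfrac35\tau+\tfrac45v,\qquad \tau_2=\tfrac45\tau-\tfrac35v,\qquad K=\lceil e^{\tau_1^2/2}\rceil,\qquad J=\lceil e^{(\tau_2^2-\tau_1^2)/2}\rceil.$$
Form $J$ blocks. Block $\nu$ consists of $K$ *light* populations with scale $3m^\nu$ and $K$ *heavy* populations with scale $4m^\nu$. Thus $k=2JK$ and $\log k\sim cm^{3/5}$.

*Step 1: expansion of the pivots.* Let $W_i=n^{-1}\sum_{j\le n}E_{ij}$. The ratio $\sum_{j\le m}E_{ij}/(nW_i)$ is $\mathrm{Beta}(m,1)$ and independent of $W_i$. Write it as $e^{-\mathcal E_i/m}$, with $\mathcal E_i$ standard exponential. Then
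$$t_i=\sqrt m\,(1-W_i^{-1})e^{\mathcal E_i/m},\qquad H_i=\sqrt{n/m}\,W_ie^{-\mathcal E_i/m}.$$
Write $\log W_i=\ell(z_i)$, with $z_i$ standard normal and $\ell$ increasing. We claim that, uniformly for $|z|\le2\tau$,
$$\sqrt m\,\ell(z)=z-\frac{z^2}{6\sqrt m}+o(1),\qquad \sqrt m\,\ell'(z)=1+o(1).\tag{3}$$

To see this, put $\eta=\operatorname{sgn}(\ell)\{2n(e^\ell-1-\ell)\}^{1/2}$. By Stirling's formula, $\eta$ has density $(1+o(1))\phi$ on $[-4\tau,4\tau]$, where $\phi$ is the standard normal density. By Chernoff's bound, the remaining mass is at most $2e^{-8\tau^2}$. Comparing tails gives $z-\eta=o(1/(1+|\eta|))$ for $|\eta|\le3\tau$. Comparing densities then gives $dz/d\eta\to1$. Inverting $\eta=\sqrt n\{\ell+\ell^2/6+O(|\ell|^3)\}$ proves (3).

Consequently, when $|z_i|\le2\tau$ and $\mathcal E_i\le\tau^2$,
$$t_i=z_i-\frac{2z_i^2}{3\sqrt m}+o(1),\qquad \log H_i=O(\tau/\sqrt m).$$
For a pair $e=(i,l)$ of such indices, put
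$$(w,\bar w)=\frac{(\sigma_i,\sigma_l)}{\sqrt{\sigma_i^2+\sigma_l^2}},\qquad T_e^0=wz_i-\bar wz_l,\qquad R_e^0=\bar wz_i+wz_l.$$
Then $z_i=wT_e^0+\bar wR_e^0$ and $z_l=-\bar wT_e^0+wR_e^0$. Taylor's formula and (2) give $R_e=R_e^0+O(\Theta)$ and
$$T_e=T_e^0+\frac{2(\bar w^3-w^3)}{3\sqrt m}(T_e^0)^2+O\!\left(\frac{\tau|R_e^0|}{\sqrt m}\right)+o(1).\tag{4}$$
From (3) we also get
$$\partial T_e/\partial z_i=w+o(1),\qquad \partial T_e/\partial z_l=-\bar w+o(1).\tag{5}$$

*Step 2: location of the maximizing pair.* With probability tending to one, the following hold.

(a) For all $i$, $|z_i|\le\tau_2+1$ and $\mathcal E_i\le\tau^2$.

(b) Every pair within a block satisfies $(T_e^0)^2+(R_e^0)^2\le\tau^2+v^2+\log m$.

(c) Some light $i$ and heavy $l$ in one block satisfy $|z_i-\tau_1|\le1$ and $|z_l+\tau_2|\le1$.

Statements (a) and (b) are union bounds, using $\tau_1^2+\tau_2^2=\tau^2+v^2$. For (c), take the smallest of all heavy scores and the largest light score in its block.

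Put $g_0=\frac23\{(\frac45)^3-(\frac35)^3\}=\frac{74}{375}$. By (c) and (4), $T\ge\tau+(g_0-o(1))\Theta$. By (a), pairs from different blocks have $T_e\le0.81\tau$. So the maximizing pair $e=(i,l)$ lies within a block, and $T_e^0\ge\tau-O(\Theta)$. By (b),
$$R_e^0=O(v),\qquad T_e^0\le\tau+\Theta/8+o(1).$$

By (4), $(T_e-T_e^0)/\Theta$ is within $o(1)$ of $g_0$, $0$ or $-g_0$, according to the types of $i$ and $l$. Since $g_0>1/8$, it follows that $i$ is light, $l$ is heavy and $T_e^0\ge\tau-o(\Theta)$. Now (b) gives $|R_e^0|\le v+o(v)$, while (a) gives
$$\tfrac35R_e^0=z_l+\tfrac45T_e^0\ge\tfrac35v-o(v).$$
Hence, with $u_0=12v/25$, the maximizing pair satisfies
$$z_i/\tau\to\tfrac35,\qquad z_l/\tau\to-\tfrac45,\qquad U_e/u_0\to1\qquad\text{in probability.}\tag{6}$$

*Step 3: the bootstrap statistic is shifted upwards.* Let $z_j'$ be the normal score of the observed $G_j$. By the central limit theorem, $\sqrt m\log G_j=z_j'+o(1)$ uniformly for bounded $z_j'$. Let $T^*$ be $T(\hat\lambda)$ computed from independent bootstrap variables $(z^*,\mathcal E^*)$.

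Put $\omega_j=3/5$ for light $j$ and $\omega_j=4/5$ for heavy $j$. With $\vartheta_j=u_0/(\omega_j\sqrt m)\asymp1/\tau$, define
$$\tilde z_j=z_j^*\cos\vartheta_j+z_j'\sin\vartheta_j,\qquad z_j''=-z_j^*\sin\vartheta_j+z_j'\cos\vartheta_j.$$
Let $\tilde T$ be $T(\lambda^0)$ computed from $(\tilde z,\mathcal E^*)$. It has distribution function $F$, and its maximizing pair $(i,l)$ is independent of $z''$. Thus, for $j\in\{i,l\}$, we have $z_j''=O_P(1)$ and
$$z_j^*-\tilde z_j=-\tfrac12\vartheta_j^2\tilde z_j-\vartheta_jz_j''+o_P(1/\tau),$$
$$u_0\log G_j=\omega_j\vartheta_j(\vartheta_j\tilde z_j+z_j'')+o_P(1/\tau).$$

Bound $T^*$ below by its term for this pair, and apply the mean value theorem with (2), (5) and (6). The terms in $z''$ cancel, leaving
$$T^*-\tilde T\ge\tfrac12\omega_i\vartheta_i^2\tilde z_i-\tfrac12\omega_l\vartheta_l^2\tilde z_l+o_P(1/\tau)=\frac{h+o_P(1)}\tau,$$
where $h=\tau^2u_0^2/m=180\,(c/8)^{5/2}$.

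By Gebelein's maximal correlation inequality, which follows from the Hermite expansion,
$$\operatorname{Var}\mathbb P(\tilde T\le q\mid z')\le\max_j\sin^2\vartheta_j\to0$$
uniformly in $q$. Fix $p\in(0,1-\alpha)$, choose $q_m$ with $F(q_m)=p$, and put $s=3h/4$. We conclude that $\hat F(q_m+s/\tau)\le p+o_P(1)$. By (1),
$$\mathrm{CP}\ge F(q_m+s/\tau)-o(1).\tag{7}$$

*Step 4: the shift changes the coverage.* By Step 2, $q_m\sim\tau$. Let $T^{(\nu)}$ be the maximum of $T_{il}$ over light $i$ and heavy $l$ in block $\nu$ that satisfy
$$0\le z_i\le0.65\tau,\qquad -\tau\le z_l\le0,\qquad \mathcal E_i,\mathcal E_l\le\tau^2,$$
with $\max\emptyset=-\infty$. These $J$ variables are independent and identically distributed. By (a) and (6), their maximum equals $T$ with probability tending to one. With $Q(q)=\mathbb P(T^{(1)}>q)$, we get $F(q)=(1-Q(q))^J+o(1)$ uniformly in $q$. In particular, $JQ(q_m)\to-\log p$.

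Condition on the light scores and on all $\mathcal E_j$. Let $p_l$ and $p_l'$ be the conditional probabilities that a heavy $l$ in block 1 produces an admissible value above $q_m$ and above $q_m+s/\tau$, respectively. These events are conditionally independent over $l$.

By (4), either event requires $z_l\le-3\tau/4$. Hence $\sum_lp_l\le Ke^{-9\tau^2/32}\to0$. By (5), adding $s/\tau$ to $z_l$ maps the second event into the first. This multiplies the normal density by at least $e^{3s/4}$, so $p_l'\le e^{-3s/4}p_l$. Since $1-\prod_l(1-p_l)=(1+o(1))\sum_lp_l$ uniformly,
$$Q(q_m+s/\tau)\le(e^{-3s/4}+o(1))Q(q_m).$$
By (7), $\liminf\mathrm{CP}\ge p^{\exp(-9h/16)}$. Let $p\uparrow1-\alpha$ and note that $9h/16>c^{5/2}/2$. ∎

### 3.2 Undercoverage when $\log k$ is of order $m$

**Theorem 4.** *Let $k=\lceil e^{cm}\rceil$ and let all scale parameters be equal. There are designs $(n,r,s)$, common to all samples and with $s-r=m$, such that $\limsup_{m\to\infty}\mathrm{CP}<1-\alpha$.*

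**Proof.** *Step 1: a limiting design.* Take $r=\lceil(1-e^{-1})n\rceil$ and $s=r+m$. First let $n\to\infty$ with $m$ and $k$ fixed. Then $1-a_i=O(1/n)$ and $d_i^2\asymp1/n$. By Lyapunov's theorem, $(\xi_i,G_i)$ converges in law to $(z_i,G_i)$, where $z_i$ is standard normal and independent of $G_i$.

The common factor $\sqrt{m/(m+1)}$ does not affect coverage, so we drop it. Let $F_\lambda^\infty$ be the distribution function of $T$ when $t_i=z_i/G_i$ and $y_i=\lambda_i+\log G_i$. By (1) and Fatou's lemma, for each $q$,
$$\limsup_{n\to\infty}\mathrm{CP}\le F_0^\infty(q)+\mathbb P\{F^\infty_{\log G}(q)\le1-\alpha\}.\tag{8}$$

*Step 2: extremes in the limiting design.* The density of $(t_1,\log G_1)$ at $(t,\ell)$ is proportional to
$$\exp\{(m+1)\ell-me^\ell-t^2e^{2\ell}/2\}.$$
The exponent is strictly concave in $\ell$. Let $g_t\in(0,1)$ solve $t^2g_t^2=m(1-g_t)$. Laplace's method gives the following, uniformly for $t/\sqrt m$ in compact subsets of $(0,\infty)$:

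- $-m^{-1}\log\mathbb P(t_1>t)=(g_t-1)/2-\log g_t+o(1)$;
- the hazard rate of $t_1$ at $t$ is $(1+o(1))tg_t^2$;
- given $t_1=t$, the variable $\sqrt{m(2-g_t)}\,(\log G_1-\log g_t)$ is asymptotically standard normal.

Choose $g\in(0,1)$ with $(g-1)/2-\log g=c$. Define $\tau$ by $k\mathbb P(t_1>\tau)=1$, and put $\omega=\tau g^2$. Then $g_\tau\to g$ and $\omega\tau\sim m(1-g)$. Also $k\mathbb P(t_1>\tau+a/\omega)\to e^{-a}$ for each fixed $a$, and the joint density is even in $t$.

By the Poisson limit theorem, the largest values of $\omega(t_i-\tau)$ and of $\omega(-t_i-\tau)$ converge jointly to the points $P_1>P_2>\cdots$ and $P_1'>P_2'>\cdots$ of two independent Poisson processes with intensity $e^{-a}\,da$. The attached values of $\sqrt{m(2-g)}\,(\log G_i-\log g_\tau)$ converge to independent standard normal marks.

Put $\psi=\pi/4-\arctan e^{y_l-y_i}$, so that $\psi\sim(y_i-y_l)/2$ as $y_i-y_l\to0$. Then
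$$\sqrt2\,T_{il}=(t_i-t_l)\cos\psi+(t_i+t_l)\sin\psi.\tag{9}$$
Moreover, $T_{il}\le\{(t_i^+)^2+(t_l^-)^2\}^{1/2}$ for every $\lambda$. Normalize by $T\mapsto\sqrt2\omega(T-\sqrt2\tau)$. The pairs not formed from the $j$ largest and the $j$ smallest $t$'s are then bounded by a variable converging in law to $\max(P_j+P_1',P_1+P_j')$. This limit tends to $-\infty$ as $j\to\infty$.

Applying (9) to the remaining $j^2$ pairs shows that the normalized $T(0)$ converges in law to $Y_0$, where
$$Y_\nu=\max_{a,b\ge1}\left\{P_a+P_b'-\frac{1-g}4\Big(\frac1{2-g}+\nu\Big)(N_a-N_b')^2\right\}$$
and the $N_a,N_b'$ are independent standard normal variables, independent of the points.

In the bootstrap, the labels of the extreme $t$'s form a uniform sample without replacement, independent of their values and marks. The empirical law of the observed $\sqrt m\log G_i$ tends to $N(0,1)$ in probability. Each $\sqrt m\,y_i$ at an extreme therefore receives an additional independent standard normal term in the limit. So the normalized conditional bootstrap law converges in probability to the law of $Y_1$.

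*Step 3: comparison of the limits.* Both maxima are attained, both laws are continuous, and $Y_1\le Y_0$. Also $\mathbb P(Y_1<y<Y_0)>0$ for every real $y$. Indeed, with positive probability $P_1+P_2'<y$, $P_2+P_1'<y$, and the term with $a=b=1$ is above $y$ for $\nu=0$ and below $y$ for $\nu=1$.

Taking $y$ slightly below the $(1-\alpha)$-quantile of $Y_0$ gives
$$\mathbb P(Y_0\le y)<1-\alpha<\mathbb P(Y_1\le y).$$
With $q=\sqrt2\tau+y/(\sqrt2\omega)$, the right side of (8) tends to $\mathbb P(Y_0\le y)$. Choosing $n=n(m)$ sufficiently large completes the proof. ∎

**Corollary.** *Let $K_m\ge2$. Take suprema and infima over $2\le k\le K_m$, all designs with $\min_i m_i\ge m$, and all parameter values. Then*
$$\sup|\mathrm{CP}-(1-\alpha)|\to0\iff\log K_m=o(m^{3/5}),$$
$$\liminf_{m\to\infty}\,\inf\mathrm{CP}\ge1-\alpha\iff\log K_m=o(m).$$

**Proof.** Sufficiency follows from Theorems 1 and 2. If a growth condition fails, apply Theorem 3 or Theorem 4 along a subsequence, with $c$ sufficiently small. ∎

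**Remark 1.** For fixed $k$, Theorem 1 recovers Theorem 1 of [2] with error $O((\log m)^{3/2}/\sqrt m)$. It needs neither proportional sample sizes, nor fixed censoring proportions, nor bounded scale ratios. We claim sharpness for the two growth conditions, not for this fixed-$k$ rate.

**Remark 2.** In practice $\hat q$ is replaced by the $j$-th smallest of $N_B$ bootstrap values. This can be represented as $\hat F^{-1}(W)$, where $W$ is an independent uniform order statistic with mean $j/(N_B+1)$. Theorems 1 and 2 are uniform in $\alpha$, so they hold for this procedure with $1-\alpha$ replaced by $j/(N_B+1)$.

## Appendix

Throughout the Appendix, $\lambda$ is arbitrary and $\varepsilon\le\varepsilon_0$. This forces $m$ to be large and $\log k\le\varepsilon_0^2m$. We first fix a large absolute constant $B$, as specified after Lemma 3. Then we choose $C_1$ large and $\varepsilon_0$ small. We write $\bar\Phi$ for the standard normal tail.

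**Theorem A** (Cramér–Statulevičius; see [11, Theorem 2.1]). *Let $X$ have mean $0$ and variance $1$. Suppose that its cumulant of order $p$ is at most $(p-2)!/\Delta^{p-2}$ in absolute value for all $p\ge3$. There are absolute constants $c_0,C>0$ such that, for $0\le s\le c_0\Delta$,*
$$\mathbb P(X\ge s)=\bar\Phi(s)e^{\epsilon_1}(1+\epsilon_2),\qquad|\epsilon_1|\le Cs^3/\Delta,\quad|\epsilon_2|\le C(1+s)/\Delta.$$

Let $z_i$ be the normal score of $\xi_i$, so that the $z_i$ are independent standard normal variables. Put $\gamma_i=\sum_jc_{ij}^2E_{ij}$.

**Lemma 1.** *We have $|c_{ij}|\le2/\sqrt m$ and $1/3\le\mathbb P(t_i>0)\le2/3$. With probability at least $1-m^{-B}$, for all $i$,*
$$|z_i|+|\xi_i|+|t_i|\le Cx,\qquad|t_i-z_i|\le Cx\varepsilon,\qquad|H_i-1|+|\gamma_i-1|\le C\varepsilon.\tag{10}$$
*Moreover $\mathbb E\max_i(G_i+G_i^{-1})\le C$, and $Y=\max_i(1+|\xi_i|+\gamma_i+H_i^{-1})$ satisfies $\|Y\|_p\le Cm$ for $p=\lfloor m/2\rfloor$.*

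**Proof.** Clearly $|\kappa_i|\le m^{-1/2}$. Put $\nu=n_i-r_i+1>m_i$. If $r_i\le\nu/2$, then $a_i\le1/2$ and $d_i^2\ge1/(4\nu)$. Otherwise $d_i^2\ge\int_\nu^{3\nu/2}s^{-2}ds=1/(3\nu)$. This proves the bound on $c_{ij}$.

The cumulant of $\xi_i$ of order $j\ge3$ is therefore at most $(j-1)!(2/\sqrt m)^{j-2}$ in absolute value. Theorem A applies to $\pm\xi_i$ with $\Delta=\sqrt m/4$. Taking $s=0$ bounds $\mathbb P(t_i>0)$. The normal hazard rate is bounded below by a constant multiple of $1+s$ on $[s/2-1,\infty)$, for $s\ge0$. So Theorem A also gives
$$|\xi_i-z_i|\le C(1+\xi_i^2)/\sqrt m$$
whenever $|\xi_i|/\sqrt m$ is sufficiently small. Bernstein's inequality for $\xi_i$, $G_i$ and $\gamma_i$, with a union bound, now yields (10).

Finally, the gamma moments give $\|G_i\|_p\le2$ and $\|G_i^{-1}\|_p\le2$. Bernstein's inequality gives $\|\xi_i\|_p+\|\gamma_i\|_p\le Cp$. Taking a maximum over $i$ costs a factor $k^{1/p}\le C$. ∎

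Call $i$ and $l$ *close* if $|\lambda_i-\lambda_l|\le20\log m$. Let $N$ be the number of close ordered pairs, including those with $i=l$. Then $k\le N\le k^2$, and an interval of length $20\log m$ contains at most $\sqrt N$ of the $\lambda_i$. Let $T^0$ be $T$ with $(t_i,y_i)$ replaced by $(z_i,\lambda_i)$.

**Lemma 2.** *With probability at least $1-m^{-B}$, we have $(T^0)^2\ge2\log N-15\log m$.*

**Proof.** We may assume $N>m^7$. Put $s=\{\log(N/m^7)\}^{1/2}$. Since $s\le\varepsilon_0\sqrt{2m}$, Mills' inequality gives
$$\bar\Phi(s)\ge m^3/\sqrt N,\qquad\bar\Phi(\sqrt2s)\ge m^6/N.$$

Divide the line into bins of length $1/m$, and let $K_\nu$ count the $\lambda_i$ in bin $\nu$. Then $N\le m^2\sum_\nu K_\nu^2$. Sort the nonempty bins into dyadic size classes. Since $4(1+\log_2k)\le m$, there are a power of two $K$ and $J$ bins with at least $K$ points each, such that $JK^2\ge N/m^3$.

If $K=1$, then $k\ge N/m^3$. Any $\lfloor k/2\rfloor$ disjoint pairs give independent standard normal statistics. One of them exceeds $\sqrt2s$ with probability at least $1-e^{-m}$.

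If $K\ge2$, choose two disjoint sets of $K/2$ indices in each of the $J$ bins. We have $K\bar\Phi(s)/2\ge m/\sqrt J$. Call a bin successful if its first set contains some $z_i>s$ and its second contains some $z_l<-s$. If $J\le m$, the first bin fails with probability at most $2e^{-\sqrt m}$. If $J>m$, each bin succeeds with probability at least $\frac14\min(1,m^2/J)$, so all fail with probability at most $e^{-m/4}$. A successful bin gives
$$(T^0)^2\ge s^2\{1+1/\cosh(1/m)\}\ge2\log N-15\log m.\qquad∎$$

Call a pair $e$ *leading* if $T_e\ge T-m^{-3}$.

**Lemma 3.** *There is an event $\Omega$, of probability at least $1-Cm^{-B}$, on which (10) holds and every leading pair $e=(i,l)$ satisfies*
$$|U_e|\le Cu\min(w_{il},w_{li})+m^{-19}.\tag{11}$$
*If $k\ge m^{C_1}$, the following also hold.*

*(i) On $\Omega$, $T\ge x/2$, and every leading pair has $w_{il}t_i\ge-m^{-3}$ and $-w_{li}t_l\ge-m^{-3}$.*

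*(ii) For each fixed $j$, with probability at least $1-Cm^{-B}$, every leading pair containing $j$ has $|U_e|\le m^{-19}$.*

**Proof.** Under (10), $|T-T^0|\le Cx\varepsilon$. Combine this with Lemma 2 and a union bound based on $\mathbb P(z_i^2+z_l^2>s)=e^{-s/2}$. With the required probability,
$$T^2\ge2\log N-Cu^2,\qquad t_i^2+t_l^2\le2\log N+Cu^2\quad\text{for all close }i\ne l.$$
By (2), a close leading pair has $|R_e|\le Cu$. A pair that is not close has $\min(w_{il},w_{li})\le2m^{-20}$, and so $|U_e|\le m^{-19}$. This proves (11).

Now let $k\ge m^{C_1}$. Then $u^2/\log N\le C_1^{-1}+2\varepsilon_0$ is small, so $T^2\ge1.9\log N\ge x^2/4$. For any fixed set $S$ with $|S|\le3m\sqrt N$, a union bound gives $\max_{l\in S}t_l^2\le\log N+Cu^2$. Thus
$$\max_{l\in S}|t_l|\le\tfrac34T\tag{12}$$
with probability at least $1-Cm^{-B}$.

For (ii), apply (12) to the set of indices close to $j$. With the same probability bound, $|t_j|\le Cu\le T/4$. By (2), no close pair containing $j$ is then leading.

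For (i), let $S_0$ index the $m$ smallest $\lambda_i$, and let $\lambda_*$ be the largest of these. Include in $\Omega$ the event (12) for $S=\{l:\lambda_l\le\lambda_*+21\log m\}$. Include also the event that the $t_j$, $j\in S_0$, take both signs, which fails with probability at most $2(2/3)^m$.

Suppose that $(i,l)$ is leading and $t_i<0$. Then $-t_l\ge T_{il}>3T/4$, so $l\notin S$. If $\lambda_i\le\lambda_*+\log m$, then $w_{il}\le2m^{-20}$ and the claim follows. Otherwise choose $j\in S_0$ with $t_j>0$. Since $y_j\le y_i$,
$$T\ge T_{jl}\ge w_{li}|t_l|=T_{il}+w_{il}|t_i|.$$
Thus $w_{il}|t_i|\le m^{-3}$. The case $t_l>0$ is symmetric. ∎

The next two lemmas need some notation. For $e=(i,l)$, let $v_{e,i}=w_{il}$, $v_{e,l}=-w_{li}$, and $v_{e,j}=0$ otherwise. Put $U_{e,j}=\partial_jT_e$. Then $|U_{e,j}|\le|v_{e,j}R_e|$ and $|\partial_jv_{e,j}|\le1$.

Define $D_j=\sum_pc_{jp}E_{jp}\,\partial/\partial E_{jp}$. Integration by parts for the exponential law gives the Stein identity
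$$\mathbb E\,D_jf=\mathbb E\,\xi_jf.\tag{13}$$
We have $D_j\xi_j=\gamma_j$, $D_jy_j=\kappa_j$ and $|D_j\gamma_j|\le2\gamma_j/\sqrt m$. Put $\dot t_j=D_jt_j=\gamma_j/H_j-\kappa_jt_j$ and $g_{e,j}=D_jT_e$. Then
$$g_{e,j}=v_{e,j}\dot t_j+\kappa_jU_{e,j},\qquad D_jU_{e,j}=\dot t_j\partial_jv_{e,j}+\kappa_j\partial_j^2T_e,$$
$$D_jg_{e,j}=v_{e,j}D_j\dot t_j+\kappa_j\dot t_j\partial_jv_{e,j}+\kappa_jD_jU_{e,j}.$$
On $\Omega$, $\dot t_j=1+O(\varepsilon)$ and $D_j\dot t_j=O(m^{-1/2})$. Hence, on $\Omega$ and for $j\in e$,
$$g_{e,j}/v_{e,j}=1+O(\varepsilon),\qquad|D_jU_{e,j}|\le C,\qquad|D_jg_{e,j}|\le C/\sqrt m.\tag{14}$$

Let $\pi_e=e^{\beta(T_e-M)}$. Write $\langle\cdot\rangle$ for the average over $e$ with these weights. For vectors $a_e\in\mathbb R^k$, put
$$\mathcal V(a)=\langle|a_e|^2\rangle-|\langle a_e\rangle|^2=\tfrac12\sum_{e,f}\pi_e\pi_f|a_e-a_f|^2.$$

Two kinds of terms will be discarded. First, pairs that are not leading have total weight at most $k^2e^{-m^3}\le e^{-m^2}$. Second, each pair involves only two indices, so every integrand below, summed in absolute value over $j$, is at most $(mY)^{C_0}$. Here $C_0$ is absolute and does not depend on $B$. Together with Lemma 1, this bound justifies differentiation under the expectation and the uses of (13). By the Cauchy–Schwarz inequality, we can fix $B$ so that events of probability $Cm^{-B}$ contribute $O(m^{-20})$. Both kinds of terms are absorbed in the stated bounds.

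The first part of the next proof adapts a Gaussian anti-concentration argument, integration by parts against the smoothed maximum, that appears in [12].

**Lemma 4.** *For all $q\in\mathbb R$ and $1\le b\le m^2$, we have $\mathbb E\chi'(M)\le Cx$ and*
$$|\Psi(\lambda)-1+F_\lambda(q)|\le Cx/b,\qquad\sum_j|\partial_j\Psi|\le Cux,\qquad\sum_j|\partial_j^2\Psi|\le C(bu^2x+x^2).$$

**Proof.** We omit the argument $M$ of $\chi$ and its derivatives. Note that $0<\chi'\le b\chi$ and $|\chi''|\le b\chi'$. Apply (13) to $\chi D_jM$ and sum over $j$. By (10) and (14),
$$\mathbb E\big[\chi'|\langle g_e\rangle|^2+\beta\chi\mathcal V(g)\big]=\mathbb E\Big[\chi\Big\langle\sum_j(\xi_jg_{e,j}-D_jg_{e,j})\Big\rangle\Big]\le Cx.$$
Since $\beta\chi\ge\chi'$, the left side is at least $\mathbb E[\chi'\langle|g_e|^2\rangle]$. Also $|g_e|\ge1/2$ on $\Omega$. Thus
$$\mathbb E\chi'\le Cx,\qquad\mathbb E[\beta\chi\mathcal V(g)]\le Cx.\tag{15}$$

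The first bound gives $\mathbb P(|M-q|\le1/b)\le Cx/b$ for every $q$. Hence $\mathbb P(|M-q|\le s/b)\le C(1+s)x/b$ for $s>0$. Let $Z$ be an independent standard logistic variable. Then $\Psi=\mathbb P(M+Z/b>q)$. Also $0\le M-T\le2\log k/\beta\le1/b$. Therefore
$$|\Psi-\mathbb P(T>q)|\le\mathbb P\{|M-q|\le(1+|Z|)/b\}\le Cx/b.$$

Next, $\partial_j\Psi=\mathbb E[\chi'\langle U_{e,j}\rangle]$, so (11) and (15) bound the first derivatives. For the second derivatives,
$$\partial_j^2\chi(M)=\chi''\langle U_{e,j}\rangle^2+\beta\chi'\big(\langle U_{e,j}^2\rangle-\langle U_{e,j}\rangle^2\big)+\chi'\langle\partial_j^2T_e\rangle.\tag{16}$$
After summing absolute values and taking expectations, the first term contributes at most $Cbu^2x$ and the third at most $Cx^2$.

For the middle term, let $e\ne f$. There is a coordinate $j\in e$ at which $v_{f,j}$ is zero or has the opposite sign to $v_{e,j}$. By (14), $|g_e-g_f|$ is therefore at least half the smaller weight of $e$ on $\Omega$, and likewise for $f$. For leading $e$ and $f$, (11) gives
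$$|\nabla_\lambda T_e-\nabla_\lambda T_f|\le Cu|g_e-g_f|+Cm^{-19}.$$
Up to discarded terms, the middle terms of (16) thus sum to at most $C\beta\chi'\{u^2\mathcal V(g)+m^{-38}\}$. By (15) and $\chi'\le b\chi$, the expectation of this is at most $Cbu^2x$. ∎

**Lemma 5.** *If $k\ge m^{C_1}$, then $\max_j|\partial_j\Psi|\le m^{-10}$ and $\sum_j(\partial_j^2\Psi)^-\le Cx^2$, where $a^-=\max(-a,0)$.*

**Proof.** The first bound follows from Lemma 3(ii) and $\chi'\le m^2$.

For the second, fix a smooth compactly supported function $\varphi$ with $\varphi(s)=1/s$ on $[1/2,2]$. For $j\in e$ put
$$\zeta_{e,j}=\frac{U_{e,j}}{v_{e,j}}\,\varphi\Big(\frac{g_{e,j}}{v_{e,j}}\Big),\qquad P_{e,j}=U_{e,j}\zeta_{e,j}.$$
Set both equal to zero for $j\notin e$. On $\Omega$ we have $U_{e,j}=g_{e,j}\zeta_{e,j}$ and $P_{e,j}=g_{e,j}\zeta_{e,j}^2$. By (14),
$$|\zeta_{e,j}|\le Cx,\qquad|D_jP_{e,j}|=|2\zeta_{e,j}D_jU_{e,j}-\zeta_{e,j}^2D_jg_{e,j}|\le Cx.\tag{17}$$

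By (13), $\partial_j^2\Psi=\mathbb EI_j$, where
$$I_j=\partial_j^2\chi(M)-(D_j-\xi_j)\big[\chi'(M)\langle P_{e,j}\rangle\big].$$
On $\Omega$, the terms $\beta\chi'\langle U_{e,j}^2\rangle$ cancel when we substitute (16). What remains is
$$I_j=(\beta\chi'-\chi'')Q_j+\chi'\langle\partial_j^2T_e-D_jP_{e,j}+\xi_jP_{e,j}\rangle,\tag{18}$$
where
$$Q_j=\langle g_{e,j}\rangle\langle P_{e,j}\rangle-\langle U_{e,j}\rangle^2=\tfrac12\sum_{e,f}\pi_e\pi_f\,g_{e,j}g_{f,j}(\zeta_{e,j}-\zeta_{f,j})^2.$$
By Lemma 3(i), $\xi_jP_{e,j}\ge-Cx^2m^{-3}$ for leading $e$. Together with (2) and (17), this shows that the negative parts of the last term in (18) sum to at most $Cx\chi'$.

A summand of $Q_j$ can be negative only when the two pairs have the forms $(i,j)$ and $(j,l)$. Hence
$$\sum_jQ_j^-\le Cx^2\sum_{i,j,l}\pi_{ij}\pi_{jl}w_{ji}w_{jl}.\tag{19}$$
Suppose both pairs are leading. Then $i\ne l$, because $T_{ji}=-T_{ij}$ and $T\ge x/2$. Put $S_{il}=(e^{2y_i}+e^{2y_l})^{1/2}$, so that
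$$S_{il}T_{il}=S_{ij}T_{ij}+S_{jl}T_{jl}.$$
If $y_i\ge y_l$, then $S_{il}-S_{ij}\le e^{y_l}/2\le S_{jl}/2$ and $S_{jl}/S_{il}\ge w_{ji}/\sqrt2$. Since $T_{ij},T_{jl}\in[0.9T,T]$,
$$T_{il}-T_{ij}=\frac{S_{jl}T_{jl}-(S_{il}-S_{ij})T_{ij}}{S_{il}}\ge\frac{Tw_{ji}}4.$$
Using $e^s\ge s$, we get $\pi_{ij}w_{ji}\le4\pi_{il}/(\beta T)$. If $y_i<y_l$, the symmetric argument gives $\pi_{jl}w_{jl}\le4\pi_{il}/(\beta T)$.

The leading part of the sum on the right of (19) is therefore at most
$$\frac4{\beta T}\sum_{i,j,l}(\pi_{il}\pi_{jl}+\pi_{ij}\pi_{il})\le\frac8{\beta T}.$$
Thus $\beta\sum_jQ_j^-\le Cx$. Since $0\le\beta\chi'-\chi''\le2\beta\chi'$, (18) gives $\sum_jI_j^-\le Cx\chi'$ on $\Omega$. Take expectations and use (15). ∎

**Lemma 6.** *(i) With suprema over $\lambda\in\mathbb R^k$,*
$$-\frac Cm\sup\sum_j\{(\partial_j^2\Psi)^-+|\partial_j\Psi|\}\le\mathbb E\Psi(\hat\lambda)-\Psi(\lambda^0)\le\frac Cm\sup\sum_j\{|\partial_j^2\Psi|+|\partial_j\Psi|\}.$$
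*(ii) If $\Lambda=\sup|\nabla\Psi|$, then for $s>0$,*
$$\mathbb P\{|\Psi(\hat\lambda)-\mathbb E\Psi(\hat\lambda)|>C\Lambda s/\sqrt m+m^{-10}\}\le2e^{-s^2}+m^{-10}.$$

**Proof.** (i) For $0\le s\le1$, put $\varrho_j=1-s+sG_j$ and $\lambda_j(s)=\lambda_j^0+\log\varrho_j$. The gamma identity $\mathbb E[(G_j-1)f(G_j)]=\mathbb E[G_jf'(G_j)]/m_j$ gives
$$\frac d{ds}\mathbb E\Psi(\lambda(s))=\sum_j\frac s{m_j}\mathbb E\Big[\frac{G_j}{\varrho_j^2}(\partial_j^2\Psi-\partial_j\Psi)(\lambda(s))\Big].$$
We have $0<G_j/\varrho_j^2\le\max_i(G_i+G_i^{-1})$. Integrate over $s$ and use Lemma 1.

(ii) Represent $G_j$ as $|Z_j|^2/(2m_j)$, with independent standard Gaussian vectors $Z_j\in\mathbb R^{2m_j}$. Clip each $\log G_j$ to $[-1,1]$. The resulting version of $\Psi(\hat\lambda)$ is a $C\Lambda/\sqrt m$-Lipschitz function of $(Z_1,\dots,Z_k)$, so the Gaussian concentration inequality applies to it. By Lemma 1, clipping has an effect with probability at most $m^{-10}$. Since $0\le\Psi\le1$, it changes the mean by at most $m^{-10}$. ∎

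## References

[1] J. Li, W. Song and J. Shi. Parametric bootstrap simultaneous confidence intervals for differences of means from several two-parameter exponential distributions. *Statist. Probab. Lett.* 106 (2015).

[2] D. Patra and L. K. Patra. Parametric bootstrap simultaneous confidence interval based on doubly type-II censoring. arXiv:2609.10038.

[3] V. Chernozhukov, D. Chetverikov and K. Kato. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* 41 (2013).

[4] V. Chernozhukov, D. Chetverikov, K. Kato and Y. Koike. Improved central limit theorem and bootstrap approximations in high dimensions. *Ann. Statist.* 50 (2022).

[5] J. Fan, P. Hall and Q. Yao. To how many simultaneous hypothesis tests can normal, Student's $t$ or bootstrap calibration be applied? *J. Amer. Statist. Assoc.* 102 (2007).

[6] H. Deng. Slightly conservative bootstrap for maxima of sums. arXiv:2007.15877.

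[7] Y. Koike. High-dimensional bootstrap and asymptotic expansion. arXiv:2404.05006.

[8] Das. High-dimensional Edgeworth expansion and bootstrap coverage for componentwise self-normalized sums. arXiv:2612.33613.

[9] M. Jirak and D. Peer. Edgeworth expansions for high-dimensional maxima: higher-order inference from pooled moments. arXiv:2612.50355.

[10] W. Wu, X. Guo and W.-X. Zhou. Cramér-type Gaussian and bootstrap approximations for maxima of self-normalized sums. arXiv:2612.20356.

[11] H. Döring, S. Jansen and K. Schubert. The method of cumulants for the normal approximation. *Probab. Surv.* 19 (2022); arXiv:2102.01459.

[12] Intrinsic geometry for Gaussian anti-concentration, bootstrap and approximations. arXiv:2612.24214.
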